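\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\HH}{{\mathbb H}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\im}{\operatorname{Im}}

\title{\LARGE \bf Flat outputs of a qubit gate that stay regular
along a whole pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each known symmetry preserving flat output of a qubit gate is singular
when the laser pulse crosses a line through the origin. We ask whether
one time-invariant, symmetry preserving flat output, allowed to involve
derivatives of the pulse, can be regular along a whole pulse. With a
nonzero detuning, such an output exists for every analytic pulse other
than zero. At resonance, it exists for every analytic pulse whose zeros
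are simple. The output has to be adapted to the pulse. The proof rests
on a classification of periodic pulses that are nowhere stationary to
infinite order and, at resonance, have only simple zeros. Two such
pulses with the same period are related by locally defined, invertible
changes of frame if and only if their gates are conjugate.
\end{abstract}

\section{Introduction}

Consider a two level system driven by a laser with complex amplitude
$u=u_1+\imath u_2$ and constant detuning $\Delta$. Identify $SU(2)$ with
the group $\HH_1$ of unit quaternions through $e_j=-\imath\sigma_j$.
Under the rotating wave approximation, the propagator obeys
\begin{equation}\label{dyn:eq}
 \Sigma_\Delta:\qquad \dot q=Uq,\qquad U=u_1e_1+u_2e_2+\Delta e_3 .
\end{equation}
Pereira da Silva and Rouchon~\cite{psr} proved that $\Sigma_0$ is flat
and observed that flatness survives detuning. They found a circle of
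flat outputs compatible with the right translations $q\mapsto qg$, in
the sense of~\cite{mrr}. As maps to the sphere $\SSS^2$ of imaginary
unit quaternions, these are
$$
 h_\eta(q)=q^\ast e_{[\eta]}\, q,\qquad
 e_{[\eta]}=\cos\eta\,e_1+\sin\eta\,e_2 .
$$
The output $h_\eta$ is singular when $\im(e^{-\imath\eta}u)=0$. All of
them fail when the laser is switched on or off, and each of them fails
somewhere along a pulse whose phase turns by $\pi$. The planner
of~\cite{psr} keeps $u$ in a half-plane and reaches $u=0$ by rescaling
time, which is possible only for $\Delta=0$.

We ask whether these restrictions belong to the qubit or to the choice
of output. Given a pulse, is there a single flat output, compatible with
right translations and with no explicit time dependence, that is regular
along all of it? For $\Delta\neq0$ and an analytic pulse on $[0,T]$, we
show that the answer is yes unless $u\equiv0$. For $\Delta=0$, it is yes
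for analytic pulses with simple zeros. This includes the pulses
of~\cite{psr} with the cubic time scaling, end points included. It also
includes $u=e^{\imath\nu t}$, $\nu\neq0$, over any number of turns. In
contrast, no such output is regular at all the constant pulses of
modulus one.

For two-input driftless systems, the flat outputs that depend only on
the state are described in~\cite{lr}, together with their singular
controls. Kaminski, L\'evine and Ollivier~\cite{klo1,klo2} distinguish
apparent from intrinsic singularities, and cross the former with an atlas
of several flat outputs. Symmetry preserving flat outputs of mechanical
systems, often with singular sets, are constructed in~\cite{wkk}. We know
of no earlier result that replaces the atlas by one time-invariant,
symmetry preserving output along a prescribed qubit trajectory. Our tool
is a family of frames that depend on the pulse. Such frames are familiar
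from adiabatic iteration~\cite{berry} and from DRAG
corrections~\cite{drag}, where the derivative of one quadrature is added
to the other. The frames used here preserve the form~\eqref{dyn:eq}
exactly and are inverted without integration.

Section~\ref{frame:sec} constructs them (theorem~\ref{mirror:thm}).
Section~\ref{local:sec} treats zeros and constant pulses; for
$\Delta\neq0$, theorem~\ref{local:thm} gives the exact number of
derivatives needed at a zero. Section~\ref{global:sec} contains the main
results: the classification of periodic pulses
(theorem~\ref{gate:thm}) and the answer to our question
(theorem~\ref{whole:thm}). Section~\ref{conclusions:sec} says what
remains open. Two technical points are proved in the appendix: a
reduction to a standard position in part~A, and a connectedness property
in part~B.

\section{Changes of frame that depend on the pulse}\label{frame:sec}

We use the jet formalism of~\cite{flmr}. All pulses are $C^\infty$, and
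$\bar u=(u,\dot u,\ddot u,\ldots)$ denotes a jet. A smooth function of
jets involves finitely many derivatives, and so does the definition of a
neighborhood. Closeness of trajectories refers to the $C^\infty$
topology. A jet is \emph{stationary} if $u^{(j)}=0$ for all $j\geq1$. The
Euclidean product on $\HH$ is written $\langle\cdot,\cdot\rangle$.

An output $y$ is \emph{regular} at $(q,\bar u)$ if the map to the jet of
$y$ sends a neighborhood of this point onto an open set and has a smooth
inverse there. In other words, $y$ is a flat output near that point.
Then $q=\mathcal A(y,\ldots,y^{(n)})$ locally, and the least such $n$ is
the \emph{order}. A time-invariant output with values in $\SSS^2$ that is
compatible with right translations has the form
\begin{equation}\label{out:eq}
 y=q^\ast\psi(\bar u)\,q,\qquad \psi(\bar u)\in\SSS^2 .
\end{equation}
We call it a \emph{symmetric output}. Its regularity depends on $\bar u$
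only.

For $y=h_0(q)$ we find $\dot y=2q^\ast(u_2e_3-\Delta e_2)q$, so that
$4u_2^2=|\dot y|^2-4\Delta^2$. Near a point with $u_2\neq0$, these
relations give $u_2$, and then $q$, as smooth functions of $(y,\dot y)$.
For every nearby curve $y$, the resulting $q$ solves~\eqref{dyn:eq}. At
$u_2=0$, the function $|\dot y|^2-4\Delta^2$ has no smooth square root.
Hence $h_0$ is regular exactly where $u_2\neq0$.

A \emph{change of frame} is a rule $\tilde q=k(\bar u)q$, with
$k(\bar u)\in\HH_1$ defined on an open set of jets, that sends
trajectories of $\Sigma_\Delta$ to trajectories of some
$\Sigma_{\tilde\Delta}$. It is \emph{regular} at a jet if it has a
two-sided local inverse of the same kind. Composing a regular symmetric
output with a regular change of frame gives a regular symmetric output.
Constant pulses are sent to constant pulses, so regular changes of frame
preserve both stationary and non-stationary jets. The simplest example
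is the \emph{phase shift} $k=\exp(\eta e_3/2)$, for which
$\tilde u=e^{\imath\eta}u$.

The other examples come from one computation. Take a trajectory $q$ and
two smooth real functions $\lambda(t)$ and $a(t)$. Define real functions
$\rho,d,v,\tilde d,\tilde v$ by
\begin{equation}\label{rdv:eq}
 u=e^{\imath\lambda}(\rho+\imath d),\qquad
 v=\Delta-\dot\lambda/2,\qquad
 \tilde d+\imath\tilde v=e^{2\imath a}(d+\imath v).
\end{equation}
The curve $p=\exp(-\lambda e_3/2)q$ satisfies
$\dot pp^\ast=\rho e_1+de_2+ve_3$. Multiplying it on the left by
$\exp(ae_1)$ replaces $(\rho,d,v)$ by $(\rho+\dot a,\tilde d,\tilde v)$.
Multiplying again by $\exp(\lambda e_3/2)$ gives
$\tilde q=\exp(ae_{[\lambda]})q$, whose pulse and detuning are therefore
\begin{equation}\label{gauge:eq}
 \tilde u=e^{\imath\lambda}(\rho+\dot a+\imath\tilde d),\qquad
 \Delta+\tilde v-v=\Delta+2\sin a\,(d\cos a-v\sin a).
\end{equation}

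First let $\lambda=0$. If $u_2\neq0$ and
$\tilde\Delta^2<u_2^2+\Delta^2$, we can choose $a$ as a smooth function
of $u_2$ so that $\tilde v=\tilde\Delta$ and $\tilde u_2$ has the sign of
$u_2$. This \emph{retuning} from $\Sigma_\Delta$ to
$\Sigma_{\tilde\Delta}$ is regular, its inverse being the opposite
retuning.

Next let $\lambda$ be arbitrary and take
\begin{equation}\label{a:eq}
 a=\arg(v+\imath d).
\end{equation}
Then $\tilde d=-d$ and $\tilde v=v$, so the detuning is unchanged. To
make $\lambda$ a function of the pulse, choose a smooth family of lines
in the $u$-plane,
\begin{equation}\label{lines:eq}
 \im\bigl(e^{-\imath\lambda(s)}u\bigr)=d(s).
\end{equation}
Where $d'(s)+\rho\lambda'(s)\neq0$, this equation defines $s$ locally as
a function of $u$. The new pulse lies on the line with the same parameter
$s$ in the family $(\lambda,-d)$. It determines $s$ when
$-d'(s)+(\rho+\dot a)\lambda'(s)\neq0$. The construction for this second
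family has the same $\lambda$ and $v$ and the opposite $a$, so the two
constructions undo each other. This establishes the following statement.

\begin{thm}\label{mirror:thm}
Let $\bar u$ be a jet such that $u$ lies on the line $s$ of the
family~\eqref{lines:eq}. With the notation~\eqref{rdv:eq}
and~\eqref{a:eq}, assume that
\begin{equation}\label{reg:eq}
 d'+\rho\lambda'\neq0,\qquad (v,d)\neq(0,0),\qquad
 -d'+(\rho+\dot a)\lambda'\neq0 .
\end{equation}
Then
$$
 \tilde q=\frac{v+d\,e_{[\lambda]}}{\sqrt{v^2+d^2}}\;q,\qquad
 \tilde u=e^{\imath\lambda}(\rho+\dot a-\imath d)
$$
is a change of frame from $\Sigma_\Delta$ to itself, regular at $\bar u$.
\end{thm}

We call it a \emph{mirror}. For $\Delta\neq0$, the parallel lines
$\lambda=\eta$, $d=s$ give an involution $J_\eta$ that is regular at every
jet. For instance, $J_0$ reads
\begin{equation}\label{J:eq}
 \tilde q=\frac{\Delta+u_2e_1}{\sqrt{\Delta^2+u_2^2}}\;q,\qquad
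 \tilde u_1=u_1+\frac{\Delta\dot u_2}{\Delta^2+u_2^2},\qquad
 \tilde u_2=-u_2 .
\end{equation}
It leaves $h_0$ unchanged, and thus exchanges branches of the detuned
inversion problem written at the end of~\cite{psr}.

\section{Zeros and constant pulses}\label{local:sec}

Suppose that $u$ has a zero of finite multiplicity $m\geq1$ at $t=0$.
After a phase shift, $u_2^{(m)}(0)\neq0$.

If $\Delta\neq0$, the pulse $\tilde u$ in~\eqref{J:eq} vanishes with
multiplicity exactly $m-1$. After $m$ such steps the pulse is nonzero, and
some $h_\eta$ is regular, of order one. Each step backwards expresses $q$
through $(\tilde q,\tilde u)$ and costs one more derivative. We obtain a
regular symmetric output of order at most $m+1$. Its $\psi$ is rational
and has no real pole. For $m=1$ it is
$$
 y=q^\ast\,\frac{(\Delta^2-u_2^2)e_2-2\Delta u_2e_3}{\Delta^2+u_2^2}\;q .
$$

If $\Delta=0$ and $m=1$, use the mirror with $\lambda(s)=d(s)=s$. At $t=0$
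we have $s=\rho=d=0$, $\dot s=\dot u_2$, $v=-\dot u_2/2\neq0$ and
$\dot a=\dot d/v=-2$. The first and third expressions in~\eqref{reg:eq}
equal $1$ and $-3$. The mirror is regular and $\tilde u(0)=-2$, so
$h_{\pi/2}(\tilde q)$ is regular.

We turn to a lower bound. A variation $\delta q=\xi q$ of a trajectory,
with $\xi=\sum\xi_je_j$, satisfies $\dot\xi=\delta U+[U,\xi]$. The third
component is
\begin{equation}\label{lin:eq}
 \dot\xi_3=2(u_1\xi_2-u_2\xi_1).
\end{equation}
Let $q=\mathcal A(t,y,\ldots,y^{(n)})$ come from any regular flat output,
possibly time-varying and without symmetry. In local coordinates,
$\xi_3=\sum_{j=0}^nc_j(t)\,\delta y^{(j)}$, where $\delta y$ is arbitrary.
Comparing coefficients in~\eqref{lin:eq} gives $c_n=0$ and
$c_{j-1}+\dot c_j=O(t^m)$ for $1\leq j\leq n$. If $n\leq m$, it follows
that $c_{n-j}=O(t^{m-j+1})$, and every $c_j$ vanishes at $t=0$. This is
impossible: $\mathcal A(0,\cdot)$ recovers $q$ from the output, so it is a
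submersion.

Finally, let~\eqref{out:eq} be defined at all the constant pulses
$u=Re^{\imath\theta}$, for a fixed $R>0$. Write $U_\theta$ and
$\psi_\theta$ for the corresponding values. Since
$q(t)=\exp(tU_\theta)q_0$, the curve $y$ depends only on the pair
$(q_0^\ast U_\theta q_0,\,q_0^\ast\psi_\theta q_0)$. Let $\theta_0$
maximize $\langle\psi_\theta,U_\theta\rangle$. If $\psi_{\theta_0}$ is
parallel to $U_{\theta_0}$, replacing $q_0$ by
$\exp(\epsilon U_{\theta_0})q_0$ does not change the pair. Otherwise, take
$\theta\neq\theta'$ arbitrarily close to $\theta_0$ with equal values of
$\langle\psi_\theta,U_\theta\rangle$. As $|U_\theta|$ is constant, a
rotation close to the identity carries $(U_\theta,\psi_\theta)$ to
$(U_{\theta'},\psi_{\theta'})$, and it can be absorbed in $q_0$. In both
cases the map to the jet of $y$ is not locally injective. We collect
these facts.

\begin{thm}\label{local:thm}
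Consider a jet at which $u$ vanishes with multiplicity $m$,
$1\leq m\leq\infty$.
\begin{enumerate}
\item No flat output of order at most $m$, symmetric or not, is regular
there. In particular, none is regular if $m=\infty$.
\item If $\Delta\neq0$ and $m<\infty$, a rational symmetric output of order
$m+1$ is regular there.
\item If $\Delta=0$ and $m=1$, a symmetric output is regular there.
\end{enumerate}
Moreover, for any $\Delta$ and any $R>0$, no symmetric output is regular
at all the constant pulses of modulus $R$.
\end{thm}

The case $m=\infty$ is an instance of the known requirement that the
linearized system be controllable (see, e.g.,~\cite{ollivier}).

\section{One flat output for a whole pulse}\label{global:sec}

Call a jet \emph{admissible} if it is not stationary and, in the case
$\Delta=0$, also satisfies $(u,\dot u)\neq(0,0)$. A pulse or a trajectory
is admissible if all its jets are.

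A \emph{change of frame along} a trajectory assigns to each time $t$ the
germ at $\bar u(t)$ of a regular change of frame. We require that, near
any given time, all these germs come from one and the same map. Such
families can be composed and inverted. Our plan is to realize every small
deformation of an admissible trajectory by such a family, and then to
deform the pulse into the half-plane $u_2>0$.

\subsection{Recognizing a mirror}\label{incidence:sec}

The bilinear form $\omega(p,q)=\langle pq^\ast,e_3\rangle$ is skew and
nondegenerate on $\HH$. The trajectories of $\Sigma_\Delta$ are the curves
in $\HH_1$ with $\omega(\dot q,q)=\Delta$. Every mirror satisfies
$\omega(\tilde q,q)=0$, and we need a converse.

Let $\Delta\neq0$. Let $q$ be a trajectory on a compact interval where
neither $\im(e^{-\imath\eta}u)$ nor its derivative vanishes. Suppose that
$x$ and $r$ are trajectories close to $q$ and $J_\eta q$ respectively, and
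that $\omega(r,x)\equiv0$.

The unit quaternion $rx^\ast$ has no $e_3$ component and is close to
$(J_\eta q)q^\ast$, which is not real. Hence
$rx^\ast=\exp(ae_{[\lambda]})$ with smooth functions $a$ and $\lambda$,
where $\sin a\neq0$ and $\lambda$ is close to the constant $\eta$.
Apply~\eqref{rdv:eq} and~\eqref{gauge:eq} to $x$. Since $r$ has detuning
$\Delta$, we get $d\cos a=v\sin a$, which by closeness is~\eqref{a:eq}. Now
regard $(\lambda(t),d(t))$ as a family of lines with parameter $s=t$.
Conditions~\eqref{reg:eq} hold because $\dot\lambda$ is small while $d$ and
$\dot d$ stay away from zero.

Thus a regular mirror along $x$ carries $x$ to $r$. On any open interval
where $r=J_\eta x$, we have $\lambda=\eta$, and the germs of this mirror are
those of $J_\eta$.

\subsection{Deformations on a short interval}\label{short:sec}

Put $\theta=\arg u$. Call a jet \emph{standard} if
\begin{equation}\label{std:eq}
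 \Delta\neq0,\qquad u\neq0,\qquad \dot u\neq0,\qquad
 \dot\theta+2\Delta\neq0 .
\end{equation}
Let $q$ have a standard jet at $t_0$. Choose $\eta_1,\eta_2,\eta_3$,
distinct modulo $\pi$, such that $d_j=\im(e^{-\imath\eta_j}u)$ and
$\dot d_j$ are nonzero at $t_0$. Let $I$ be a compact interval around $t_0$
on which these six functions and $\dot\theta+2\Delta$ do not vanish. In this
subsection $J_j$ stands for $J_{\eta_j}$.

Two trajectories on $I$ are \emph{linked} if a change of frame along the
first carries it to the second and is the identity near both ends of $I$.
We prove:
\begin{itemize}
\item[(L)] Any two trajectories $p,\tilde p$ on $I$ that are close enough to
$q$, and that agree near both ends of $I$, are linked.
\end{itemize}

\emph{A special case.} Suppose that $\omega(J_jp,\tilde p)\equiv0$ for
some $j$. Apply $J_j$, and then the inverse of the mirror of
subsection~\ref{incidence:sec} that carries $\tilde p$ to $J_jp$. This
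links $p$ to $\tilde p$.

\emph{Reduction to one scalar condition.} In general, we look for an
intermediate trajectory $x$ with
\begin{equation}\label{mid:eq}
 \omega(J_1p,x)=\omega(J_2\tilde p,x)=0 .
\end{equation}
With $a_j=\arg(\Delta+\imath d_j)$, we have
$$
 \omega(J_1q,J_2q)=\sin a_1\sin a_2\sin(\eta_1-\eta_2)\neq0 .
$$
So~\eqref{mid:eq} defines a plane $\Pi(t)\subset\HH$ on which $\omega$ is
nondegenerate. Write $x=\cos\gamma\,f_1+\sin\gamma\,f_2$ in a smooth
orthonormal basis of $\Pi(t)$. Then $\omega(\dot x,x)=\Delta$ is a scalar
first order equation for $\gamma$, in which $\dot\gamma$ has the nonzero
coefficient $\omega(f_2,f_1)$.

Near the ends of $I$, the curve $p=\tilde p$ solves this equation. Let $x$
be the solution that equals $p$ near the left end. By continuous
dependence, $x$ is close to $q$ on $I$. Let $M(p,\tilde p)$ be the small
oriented angle from $p$ to $x$ in $\Pi$ at the right end. The function $M$
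is continuous and $M(q,q)=0$. If $M(p,\tilde p)=0$, then $x=p$ near the
right end as well. The special case then links $x$ to both $p$ and
$\tilde p$.

\emph{A parameter to adjust.} Take a smooth function $f$ with compact
support in the interior of $I$. For small $c$,
apply~\eqref{rdv:eq}--\eqref{a:eq} to the trajectory $J_3p$ with
$\lambda=\eta_3+cf(t)$, and call the result $p_c$. Then $p_0=p$, and
$p_c=p$ outside the support of $f$. Also $\omega(J_3p,p_c)=0$, so $p_c$ is
linked to $p$. We claim that $f$ can be chosen so that
\begin{equation}\label{dM:eq}
 \partial_cM(q_c,q)\big|_{c=0}\neq0 .
\end{equation}
This will prove (L). Indeed, fix a small $\epsilon>0$ for which
$M(q_{\pm\epsilon},q)$ have opposite signs. The same holds for
$M(p_{\pm\epsilon},\tilde p)$ when $p$ and $\tilde p$ are close to $q$. Hence
$M(p_c,\tilde p)=0$ for some $|c|<\epsilon$.

\emph{Proof of~\eqref{dM:eq}.} Say that a solution $\zeta$
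of~\eqref{lin:eq} has \emph{type $j$} if $\omega(J_jq,\zeta q)=0$. Write
$$
 u=e^{\imath\eta_j}(\rho_j+\imath d_j),\qquad
 \zeta_1+\imath\zeta_2=e^{\imath\eta_j}(\zeta_\parallel+\imath\zeta_\perp).
$$
Then type $j$ means $\Delta\zeta_3+d_j\zeta_\perp=0$, and~\eqref{lin:eq}
reads $\dot\zeta_3=2(\rho_j\zeta_\perp-d_j\zeta_\parallel)$. Eliminating
$\zeta_\perp$ and $\zeta_\parallel$ gives
\begin{equation}\label{L:eq}
 -2(u_1\zeta_1+u_2\zeta_2)=L_j\zeta_3,\qquad
 L_j=\kappa_j\frac{d}{dt}+2\Delta(1+\kappa_j^2),
\end{equation}
where $\kappa_j=\rho_j/d_j=\cot(\theta-\eta_j)$. The three functions
$\kappa_j$ are distinct at every time.

Let $\xi q$ and $\tau q$ be the derivatives at $c=0$ of $q_c$ and of the
trajectory $x$ attached to the pair $(q_c,q)$. Differentiating
$\exp(ae_{[\lambda]})$ gives $\xi_3=f\sin^2a_3$. Thus $\xi_3$ is an arbitrary
smooth function with compact support in the interior of $I$.

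By construction $\xi$ has type $3$ and $\tau$ has type $2$. Subtracting the
identity $\omega(J_1q_c,q_c)=0$ from $\omega(J_1q_c,x)=0$ and
differentiating shows that $\tau-\xi$ has type $1$. The left side
of~\eqref{L:eq} is linear in $\zeta$ and does not involve $j$. Therefore
\begin{equation}\label{LL:eq}
 (L_2-L_1)\tau_3=(L_3-L_1)\xi_3 .
\end{equation}
For $j=2,3$ we have
$L_j-L_1=(\kappa_j-\kappa_1)\bigl(\frac{d}{dt}+2\Delta(\kappa_j+\kappa_1)\bigr)$.
Since $\dot\kappa_j=-\dot\theta(1+\kappa_j^2)$, the adjoint equation of this
operator is
\begin{equation}\label{adj:eq}
 \dot\mu=(2\Delta+\dot\theta)(\kappa_j+\kappa_1)\,\mu .
\end{equation}

Let $\mu$ be a nonzero solution of~\eqref{adj:eq} for $j=2$, and
suppose that~\eqref{dM:eq} fails for every $f$. Then $\tau$ always vanishes
at both ends of $I$. Multiplying~\eqref{LL:eq} by $\mu$ and integrating
gives $\int_I\mu\,(L_3-L_1)\xi_3\,dt=0$ for every $\xi_3$. So $\mu$ also
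solves~\eqref{adj:eq} for $j=3$. This forces
$(2\Delta+\dot\theta)(\kappa_2-\kappa_3)=0$, a contradiction, and (L) is
proved.

By appendix~A, a regular change of frame makes any admissible jet
standard. Conjugating by it, we see that (L) holds on every sufficiently
short interval around a time at which the jet of $q$ is admissible.

\subsection{Periodic pulses}

Fix $P>0$. The \emph{gate} of a $P$-periodic pulse is
$E(u)=q(P)q(0)^\ast$. For $g\in\HH_1$, let $\TT_g$ be the set of
trajectories of $\Sigma_\Delta$ on $\RR$ with $q(t+P)=q(t)g$. Their pulses are
exactly the $P$-periodic pulses whose gate is conjugate to $g$. Call two
trajectories, or their pulses, \emph{equivalent} if a $P$-periodic change
of frame along the first carries it to the second.

We first show that an admissible $q\in\TT_g$ is equivalent to every nearby
$\tilde q\in\TT_g$. Around each time, choose an interval shorter than $P$ on
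which (L) holds. By theorem~\ref{local:thm}, or by using some $h_\eta$
where $u\neq0$, we may also assume that the jets of $q$ on this interval
lie in a domain where one symmetric output is invertible. By compactness,
we can select finitely many such intervals $I_i$, with outputs $y_i$, and
cut-off functions $\chi_i$ supported in their interiors, such that the
interiors of the sets $\{\chi_i=1\}$ cover $\RR/P\ZZ$.

Put $q^0=q$. Define $q^i\in\TT_g$ to be $q^{i-1}$ outside $I_i+P\ZZ$. On
$I_i$, let it be the trajectory whose output $y_i$ is the radial projection
to $\SSS^2$ of
$$
 (1-\chi_i)\,y_i(q^{i-1})+\chi_i\,y_i(\tilde q).
$$
The state is a function of the jet of $y_i$. Hence $q^i=\tilde q$ on every
open set where either $\chi_i=1$ or $q^{i-1}=\tilde q$, and the last $q^i$ is
$\tilde q$. All the $q^i$ tend to $q$ as $\tilde q$ does. By (L), $q^{i-1}$ and
$q^i$ are linked on $I_i$. Extending the link by the identity and by
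periodicity shows that they are equivalent.

Now let $q_0\in\TT_g$ be admissible, and let $q_1\in\TT_g$ have a pulse that
is not identically zero. Appendix~B gives a path of admissible
trajectories in $\TT_g$ whose ends are as close as we wish to $q_0$ and $q_1$.
The equivalence class is locally constant along this path, hence constant.
So $q_0$ is equivalent to admissible trajectories arbitrarily close to $q_1$.
If $q_1$ is admissible, $q_0$ is equivalent to $q_1$ itself.

Two unit quaternions are conjugate when they have the same real part. For
the constant pulse $\imath b$, the real part of the gate is
$\cos(P\sqrt{b^2+\Delta^2})$. So there are arbitrarily large $b$ for which
this pulse has a trajectory $q_1\in\TT_g$. Consequently $q_0$ is equivalent to
an admissible trajectory on which $u_2$ exceeds any prescribed constant.
Such a trajectory can be retuned to any prescribed $\tilde\Delta$, and it
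remains admissible. This reduces the comparison of two different
detunings to the case just treated.

Conversely, a periodic change of frame replaces $E(u)$ by $kE(u)k^\ast$,
where $k$ is its value at $t=0$. We have reached the following
classification.

\begin{thm}\label{gate:thm}
Let $u$ and $\tilde u$ be admissible $P$-periodic pulses of $\Sigma_\Delta$
and $\Sigma_{\tilde\Delta}$. A $P$-periodic change of frame along $u$ carries
it to $\tilde u$ if and only if their gates are conjugate in $SU(2)$.
Every admissible periodic pulse can be carried in this way to a pulse
with $u_2>0$ at all times.
\end{thm}

In particular, the zeros of an admissible pulse, the winding number of
its phase and the detuning are not invariants.

\subsection{From germs to one output}

Compose the change of frame in the last assertion of
theorem~\ref{gate:thm} with $h_0$. This gives a periodic family of germs of
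regular symmetric outputs along $u$.

An admissible pulse on $[0,T]$ also carries such a family, because it
extends to an admissible periodic pulse. To see this, extend it smoothly
to $\RR/P\ZZ$ with $P>T$. On $]T,P[$ add $\chi w$, where $\chi>0$ vanishes
to infinite order at both ends and $w$ is a complex quadratic polynomial.
At each time, the conditions $u=\dot u=0$ and $\dot u=\ddot u=0$ both have
real codimension four in $w$. Almost every $w$ therefore avoids them on
$]T,P[$.

Assume now that $t\mapsto\bar u(t)$ is injective on the time domain, which
is $[0,T]$ or $\RR/P\ZZ$. Since no jet is stationary, some finite jet is an
immersion near each time. By compactness,
$t\mapsto(u,\ldots,u^{(N)})$ is an embedding into $\CC^{N+1}$ for $N$ large.

Cover the time domain by finitely many compact intervals $K_i$, on each of
which one map $\psi_i$ represents the germs. Increase $N$ so that every
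$\psi_i$ is a function of $(u,\ldots,u^{(N)})$. The maps $\psi_i$ and $\psi_j$
agree near the image of $K_i\cap K_j$. By injectivity, sufficiently thin
neighborhoods of the images of $K_i$ and $K_j$ meet only in that region.
The $\psi_i$ thus define a single map $\psi$ near the curve.

Finally, consider a non-constant analytic pulse on $[0,T]$. It has no
stationary jet. If two of its jets coincide, analytic continuation shows
that it is the restriction of a periodic analytic pulse, with least period
$P\leq T$. The jets of that pulse are distinct on $\RR/P\ZZ$. So the
injectivity assumption holds on one of the two time domains. A nonzero
constant pulse is handled by some $h_\eta$, and the zero pulse is excluded
by theorem~\ref{local:thm}. This answers the question of the introduction.

\begin{thm}\label{whole:thm}
Let $u$ be an admissible pulse on $[0,T]$ or on $\RR/P\ZZ$ whose jets at
distinct times are distinct. There are an integer $N$ and a smooth map $\psi$
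with values in $\SSS^2$, defined near the curve $(u,\ldots,u^{(N)})$, such that
$$
 y=q^\ast\,\psi(u,\dot u,\ldots,u^{(N)})\,q
$$
is a flat output regular at every time.

For an analytic pulse on $[0,T]$ and $\Delta\neq0$, such an output exists if
and only if $u\not\equiv0$. For an analytic pulse on $[0,T]$ and $\Delta=0$,
it exists whenever all the zeros of $u$ are simple.
\end{thm}

\section{Concluding remarks}\label{conclusions:sec}

At resonance, we have not decided whether a time-invariant symmetric
output can be regular at a zero of finite multiplicity $m\geq2$. The
difficulty disappears if explicit time dependence is allowed. Indeed,
$q\mapsto\exp(\tilde\Delta te_3)q$ turns $\Sigma_0$ into $\Sigma_{\tilde\Delta}$
and $u$ into $e^{2\imath\tilde\Delta t}u$. Theorem~\ref{whole:thm} then
applies to every nonzero analytic pulse.

The outputs of theorem~\ref{local:thm} are explicit. Those of
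theorem~\ref{whole:thm} come from a continuation argument, which gives no
bound on $N$ or on the size of the region where they are regular. Such
bounds would be needed before using them for invariant tracking as
in~\cite{mrr}.

\appendix

\noindent\emph{A -- Proof that an admissible jet can be made standard}

Place the jet at $t=0$. All the changes of frame below are regular, so the
jet stays non-stationary. Suppose first that $\Delta=0$. If $u(0)=0$, the
mirror of section~\ref{local:sec} gives $u(0)\neq0$. A phase shift and a
small retuning then give $\Delta\neq0$.

Let $j\geq1$ be the least index with $u^{(j)}(0)\neq0$. Shift the phase so
that $u_2^{(j)}(0)\neq0$. If $j\geq2$, then~\eqref{J:eq} lowers $j$ by one.
Repeating, we reach $\dot u_2(0)\neq0$. If $u(0)=0$ at this stage, one more
use of~\eqref{J:eq} gives $u_1(0)\neq0$ and keeps $\dot u_2(0)\neq0$. After a
last phase shift, $s_0=u_2(0)$ and $s_1=\dot u_2(0)$ are both nonzero.

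Now apply the mirror with $d(s)=s$ and $\lambda(s)=c(s-s_0)^3$. It is regular
at this jet for every $c$. Along the trajectory, $d=u_2+O(t^3)$,
$\rho=u_1+O(t^3)$ and $v=\Delta-\frac32cs_1^3t^2+O(t^3)$. Hence
$$
 \tilde u=\tilde u|_{c=0}+\frac{3cs_0s_1^3}{\Delta^2+s_0^2}\,t+O(t^2).
$$
By varying $c$, we can give the derivative of $\tilde u_1$ at $0$ any value.
This changes neither $\tilde u(0)$ nor the derivative $-s_1$ of $\tilde u_2$.
Since $\tilde u_2(0)=-s_0\neq0$, the derivative of $\arg\tilde u$ can also be
given any value. We choose it different from $-2\Delta$ and
obtain~\eqref{std:eq}.

\medskip
\noindent\emph{B -- Paths of admissible trajectories}

Let $q_0,q_1\in\TT_g$ have pulses that are not identically zero. We first
join them in $\TT_g$ without meeting the zero pulse. Connectedness results
of this kind are classical for horizontal curves (see, e.g.,~\cite{ge}); we
give a direct argument.

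Let $\mathcal X$ be the set of all smooth curves $x:\RR\to\HH_1$ with
$x(t+P)=x(t)g$. Put
$$
 S(x)=\int_0^P\omega(\dot x,x)\,dt,\qquad
 \phi(t)=\int_0^t\bigl(\Delta-\omega(\dot x,x)\bigr)\,dt' .
$$
If $S(x)=\Delta P$, then $\exp(\phi e_3)x$ belongs to $\TT_g$. This operation
fixes the elements of $\TT_g$, and it only rotates the $(e_1,e_2)$ part of
$\dot xx^\ast$. It is thus enough to join $q_0$ to $q_1$ inside
$\{S=\Delta P\}$ by curves for which that part is not identically zero.

As $\HH_1$ is simply connected, a smooth path $x_s$ joins $q_0$ to $q_1$ in
$\mathcal X$. Choose a smooth nondecreasing $\varsigma$ with
$\varsigma(t+P)=\varsigma(t)+P$ that is constant on an interval
$K\subset\,]0,P[$. Choose $P$-periodic functions $\alpha,\beta$, supported in
$K+P\ZZ$, with $\int_K\dot\beta\sin2\alpha\,dt=1$. The loop
$\ell_b=\exp(\alpha e_1)\exp(b\beta e_2)$ satisfies
$$
 \dot\ell_b\ell_b^\ast
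 =\dot\alpha\,e_1+b\dot\beta\,(\cos2\alpha\,e_2+\sin2\alpha\,e_3).
$$
Since $S$ is invariant under reparameterization, we get
$S\bigl(\ell_b\,(x\circ\varsigma)\bigr)=S(x)+b$.

Deform $q_0$ to $q_0\circ\varsigma$ by interpolating linearly between the
identity and $\varsigma$. Deform it further to $\ell_0\,(q_0\circ\varsigma)$ by
scaling $\alpha$ up from zero. Next follow the path
$\ell_{b(s)}\,(x_s\circ\varsigma)$, where $b(s)=\Delta P-S(x_s)$. Finally undo
the first two deformations at $q_1$. Throughout, $S=\Delta P$. The $(e_1,e_2)$
part is never identically zero: in the middle stage it contains
$\dot\alpha e_1$, and in the other stages it contains a reparameterized pulse
of $q_0$ or $q_1$. We obtain a smooth path $q_s\in\TT_g$, $0\leq s\leq1$, with
pulses $u^s\not\equiv0$.

It remains to make this path admissible. For each $(s,t)$, we claim that the
linear map
\begin{equation}\label{onto:eq}
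 w\longmapsto\bigl(dE(u^s)\,w,\ w(t),\ \dot w(t),\ \ddot w(t)\bigr),
\end{equation}
defined on $P$-periodic complex functions, is onto. Take a small interval in
$]0,P[$, avoiding $t$ modulo $P$, on which some $h_\eta$ is regular. Multiply
by a smooth step the variation of $h_\eta$ caused by an infinitesimal right
translation. The resulting variation of the trajectory is zero before the
interval and is that translation after it. The corresponding $w$ is supported
in the interval and changes the gate in any prescribed direction. This proves
the claim.

By compactness, the maps~\eqref{onto:eq} are all onto on one
finite-dimensional space $V$. The implicit function theorem gives a smooth
family $u^{s,z}\in u^s+V$, with $z$ in a small ball of $\RR^{\dim V-3}$, such
that $u^{s,0}=u^s$ and $E(u^{s,z})=E(u^s)$. It can be chosen so that, for each
$(s,t)$, the map from $z$ to $(u^{s,z},\dot u^{s,z},\ddot u^{s,z})(t)$ is a
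submersion.

The sets $\{u=\dot u=0\}$ and $\{\dot u=\ddot u=0\}$ have real codimension
four, while $(s,t)$ ranges over a surface. For almost every $z$, the family
therefore avoids both sets for all $(s,t)$. Take such a $z$ close to $0$, and
keep the initial conditions $q_s(0)$. The resulting trajectories are
admissible, lie in $\TT_g$, and form a path whose ends are arbitrarily close to
$q_0$ and $q_1$.

\end{document}
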